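\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Gc}{\overline{\mathcal{G}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}

\title{Efficiency, monotonicity and symmetry do not determine\\
the attribution of variance explained\\ among six or more covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shapley decomposition of the coefficient of determination, $R^2$, is commonly justified as the only one that is efficient, monotone and symmetric.
This justification rests on a theorem of Young about all cooperative games, whereas linear regressions generate only a thin family of games.
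We prove that the uniqueness statement is false for linear regression with $d\ge6$ covariates.
At almost every correlation matrix, every allocation of $R^2$ that is sufficiently near the Shapley allocation is produced by a rule that satisfies all three axioms and is a rational function of the correlations.
The cause is a reconstruction phenomenon: for $d\ge 6$, the increments in $R^2$ due to a single covariate almost always determine the $R^2$ of every submodel.
We also show what the axioms do imply for rules whose shares scale in proportion to $R^2$.
Uniqueness holds for $d\le3$, and for $d=4$ among analytic rules; the case $d=5$ remains open.
In every dimension, these rules give zero to the same covariates as the Shapley decomposition.
Unless $\mathrm{P}=\mathrm{NP}$, none of them can be computed in polynomial time, even to within an exponential factor.
\end{abstract}

% ---------------------------------------------------------
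\section{Introduction}
% ---------------------------------------------------------
Consider the linear regression of a response $Y$ on covariates $X_1,\dots,X_d$ whose covariance matrix is nonsingular.
We regard the centered variables as vectors $y,x_1,\dots,x_d$ in a Euclidean space, with covariance as the inner product.
This may be either a population covariance or a sample covariance.
For $S\subseteq[d]=\{1,\dots,d\}$, the variance explained by $S$ is the squared length $v(S)$ of the projection of $y$ onto the span of $\{x_j:j\in S\}$.
When $Y$ has unit variance, $v(S)$ is the coefficient of determination $R^2_S$.

Scale the covariates to unit variance, let $\mathbf R=(\rho_{jk})$ be their correlation matrix, and put $a_j=\langle y,x_j\rangle$.
The parameter $\theta=(\bm a,\mathbf R)$ ranges over an open convex set $\Theta_d\subset\R^{d(d+1)/2}$, and
\[
v(S)=v_\theta(S)=\bm a_S^\top\mathbf R_S^{-1}\bm a_S .
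\]
We call $v_\theta$ a \emph{regression game} and write $\G_d=\{v_\theta:\theta\in\Theta_d\}$.
This set is a cone, and the possible tables $(R_S^2)$ are its members with $v([d])\le1$.
The symbol $\|\cdot\|$ denotes the maximum norm, so that $\|v\|=v([d])$.

Write $S+j$ for $S\cup\{j\}$.
The \emph{increments} of covariate $j$ are
\[
m_j^v(S)=v(S+j)-v(S)\ge 0,\qquad S\subseteq[d]\setminus\{j\},
\]
and $j$ is \emph{null} if they all vanish.
Its Shapley value \cite{Shapley} is
\[
V_j(v)=\sum_{S\subseteq[d]\setminus\{j\}}\omega(S)\,m_j^v(S),\qquad
\omega(S)=\frac{|S|!\,(d-|S|-1)!}{d!}.
\]
This measure of importance was proposed for regression in \cite{LMG,Kruskal,LC} and is reviewed in \cite{Gromping}.
Asymptotic confidence intervals for it were derived by Fryer, Str\"umke and Nguyen \cite{FSN}.

The usual argument for preferring $V$ to other decompositions is axiomatic \cite{HS,FSN}.
We call a rule $\phi:\G_d\to\R^d$ \emph{admissible} if it has the following properties.
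\begin{description}
\item[Efficiency:] $\sum_j\phi_j(v)=v([d])$.
\item[Monotonicity:] If $m_j^v(S)\ge m_j^w(S)$ for all $S$, then $\phi_j(v)\ge\phi_j(w)$.
\item[Symmetry:] $\phi_{\pi(j)}(\pi v)=\phi_j(v)$ for every permutation $\pi$ of $[d]$, where $(\pi v)(\pi S)=v(S)$.
\end{description}
Symmetry implies \emph{equal treatment}: if $v(S+j)=v(S+k)$ for all $S$ containing neither $j$ nor $k$, then $\phi_j(v)=\phi_k(v)$.
Nothing is lost by defining rules on games, since a monotone rule can depend on the data only through $v$.

A rule is \emph{homogeneous} if $\phi(tv)=t\phi(v)$ for $t>0$.
For a decomposition of $R^2$, this says that the percentage shares do not change when uncorrelated noise is added to the response.
A homogeneous decomposition of $R^2$ that satisfies the axioms extends by scaling to an admissible rule.
Conversely, every admissible rule restricts to a decomposition of $R^2$ that satisfies them.

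Young \cite{Young} proved that the three axioms characterize the Shapley value on the space of all games.
Pint\'er \cite{Pinter11} and Huettner and Sunder \cite{HS} brought this argument to regression.
In \cite{FSN}, the axioms are stated for samples from a linear regression, with equal treatment in place of symmetry, and Young's theorem is cited for the conclusion that no other decomposition satisfies them.

However, a characterization need not survive a restriction of its domain.
Young's theorem is known to hold on several subclasses, including the additive group generated by a game \cite{Neyman}, constant-sum games \cite{Khm} and monotone games \cite{Pinter15}.
These results do not cover $\G_d$, which has $d(d+1)/2$ parameters inside a space of dimension $2^d-1$.

We show that uniqueness fails on $\G_d$ for every $d\ge6$, and that it fails at almost every correlation matrix (Theorem \ref{thm:fail}).
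It is not restored by requiring the shares to be rational functions of the correlations.
Nor is it restored by requiring that null covariates can be deleted without effect.
The main step is to prove that the increments of any one covariate almost always determine the whole game.
Monotonicity is intended to make the share of a covariate depend on its own contributions alone, but in linear regression those contributions reveal the contributions of all the others.

The axioms still have substantial consequences.
They force the Shapley value when $d\le3$, and when $d=4$ for analytic rules.
In every dimension, they bound each share above and below (Theorem \ref{thm:forced}).
It is remarked in \cite{FSN} that no reformulation of $V$ avoids a cost exponential in $d$.
Under the exponential time hypothesis, we prove that no other admissible rule avoids such a cost either (Theorem \ref{thm:hard}).

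Section \ref{sec:main} contains the reconstruction and the axiomatic results.
Section \ref{sec:cost} concerns computation, Section \ref{sec:app} gives the consequences for inference and ranking, and Section \ref{sec:disc} states what remains open.

% ---------------------------------------------------------
\section{Main results}\label{sec:main}
% ---------------------------------------------------------
\subsection{The correlation matrix}
% ---------------------------------------------------------
Give the response the index $0$, and let $\sigma_{jk|S}$ be the inner product of the residuals of variables $j$ and $k$ after regression on $S$.
Then $m_j(S)=\sigma_{0j|S}^2/\sigma_{jj|S}$ is a rational function of $\theta$ with rational coefficients.
We call $\theta$ \emph{generic} if its entries $a_j$ and $\rho_{jk}$ $(j<k)$ are algebraically independent over $\Q$.
Almost every $\theta$ is generic.

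\begin{lem}\label{lem:jac}
If $\theta\in\Theta_5$ is generic, then the $16$ numbers $m_1(S)$ generate a field of transcendence degree $15$ over $\Q$.
\end{lem}

\begin{proof}
It suffices to find one point at which $\theta\mapsto m_1$ has an injective derivative.
Write $m_1=A^2/B$, with $A(S)=\sigma_{01|S}$ and $B(S)=\sigma_{11|S}$, and let $i,k,l$ denote distinct elements of $\{2,3,4,5\}$.
We differentiate at
\[
a_1=1,\qquad a_k=2\varepsilon,\qquad \rho_{1k}=\varepsilon,\qquad \rho_{kl}=0,
\]
for small $\varepsilon>0$.
Specify a tangent vector by letting the derivatives of $a_1$, $a_k\rho_{1k}$, $\rho_{1k}^2$ and $\rho_{kl}$ be $c$, $-\varepsilon^2p_k$, $-\varepsilon^2q_k$ and $\varepsilon^2e_{kl}$, respectively.
Put $z_k=\varepsilon^2\mathbf 1\{k\in S\}$, $Z=\sum_kz_k$ and $Q=\sum_{k<l}e_{kl}z_kz_l$.
Then
\[
A=1-2Z,\quad B=1-Z,\quad
\dot A=c+\sum_kp_kz_k+4Q,\quad \dot B=\sum_kq_kz_k+2Q .
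\]
The derivative of $m_1$ vanishes exactly when $2\dot AB-A\dot B=0$ for all $S$.
Expand this in square-free monomials in the $z_k$, using $z_k^2=\varepsilon^2z_k$.
The result is a linear system in $(c,p,q,e)$ whose coefficients are polynomials in $\varepsilon$.
At $\varepsilon=0$ it is equivalent to
\[
c=0,\qquad 2p_k=q_k,\qquad 6e_{kl}+q_k+q_l=0,\qquad e_{ik}+e_{il}+e_{kl}=0 .
\]
Thus every three of the four $q_k$ sum to zero, and all the unknowns vanish.
The system is therefore also nonsingular for small $\varepsilon>0$.
\end{proof}

With one more covariate, the increments determine the game exactly.

\begin{lem}\label{lem:ident}
Let $d\ge6$, let $\theta\in\Theta_d$ be generic, and let $\theta'\in\Theta_d$ be arbitrary.
If covariate $1$ has the same increments in $v=v_\theta$ and $v'=v_{\theta'}$, then $v=v'$.
\end{lem}

\begin{proof}
Primes denote quantities computed from $\theta'$.

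\emph{Step 1: isolating one correlation.}
For $U\subseteq\{2,\dots,d\}$, let $K_U\subset\mathbb C$ be the algebraic closure of the field generated by the entries of $\theta$ whose indices all lie in $U+1$.
If $|U|=4$, there are $15$ such entries.
By Lemma \ref{lem:jac}, both $K_U$ and $K'_U$ then equal the algebraic closure of $\Q(m_1(S):S\subseteq U)$.
In particular, $\theta$ is algebraic over $\Q(\theta')$, so $\theta'$ is also generic.

Algebraic independence gives $K_U\cap K_W=K_{U\cap W}$, and likewise for $\theta'$.
Since $d-1\ge5$, every $U$ with $|U|\le4$ is an intersection of sets of size four.
Hence $K_U=K'_U$ for all such $U$.

Fix distinct $k,l\ne1$, and put $\rho=\rho_{kl}$.
Let $\K$ be the algebraic closure of the field generated by all the other entries of $\theta$.
It is the smallest algebraically closed field containing the $K_U$ with $|U|\le2$ and $U\ne\{k,l\}$.
Thus $\K=\K'$, and both $\rho$ and $\rho'$ are transcendental over $\K$.

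\emph{Step 2: dependence on this correlation.}
For $S\subseteq[d]\setminus\{k,l\}$, put
\[
\tau=\rho-\sigma_{kl|S},\qquad \lambda=(\sigma_{kk|S}\,\sigma_{ll|S})^{1/2},\qquad
r_j=\sigma_{0j|S}\,\sigma_{jj|S}^{-1/2}\quad(j=k,l).
\]
These real numbers do not involve $\rho$, so they lie in $\K$.
The formula for regression on two covariates gives $v(S+k+l)-v(S)=F_S(\rho)$, where
\[
F_S(x)=\frac{\lambda(r_k+r_l)^2}{2(x-\tau+\lambda)}-\frac{\lambda(r_k-r_l)^2}{2(x-\tau-\lambda)} .
\]
Both residues are nonzero, by genericity.
For $1\notin S$, define $g_S=F_{S+1}-F_S$.
Then
\begin{equation}\label{eq:g}
g_S(\rho)=m_1(S+k+l)-m_1(S)=g'_S(\rho').
\end{equation}

Let $\alpha$ and $\beta$ be the angles that the residual of $x_1$ makes with those of $x_k$ and $x_l$, after regression on $S$.
The poles of $F_{S+1}$ are $\tau+\lambda\cos(\alpha\pm\beta)$.
Since $\cos^2\alpha\ne\cos^2\beta$ by genericity, they lie strictly between the poles $\tau\pm\lambda$ of $F_S$.
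Thus $g_S$ has four real poles, and $-F_S$ is the sum of its principal parts at the outer two.

\emph{Step 3: a single common zero.}
Choose a covariate $i\notin\{1,k,l\}$.
We claim that the only common zero of $g_\emptyset$ and $g_{\{i\}}$ in $\K\cup\{\infty\}$ is $\infty$, and that it is a simple zero of $g_\emptyset$.
Both functions vanish at $\infty$, and
\[
\lim_{x\to\infty}x\,g_\emptyset(x)=2(a_k-a_1\rho_{1k})(a_l-a_1\rho_{1l})-2a_ka_l\ne0 .
\]

Suppose that $x_0$ is a finite common zero, and replace $\rho$ by $x_0$.
As $x_0$ is not a pole of $g_\emptyset$, the matrices $\mathbf R_{\{k,l\}}$ and $\mathbf R_{\{1,k,l\}}$ remain invertible.
As a zero of $g_\emptyset$, the number $x_0$ is algebraic over the entries that do not involve $i$.
The matrices obtained by adjoining $i$ are therefore invertible too, and the equation $m_1(\{i,k,l\})=m_1(\{i\})$ holds identically in $a_i,\rho_{1i},\rho_{ik},\rho_{il}$.
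Comparing coefficients of $a_i^2$ gives
\[
\frac1{\sigma_{ii|\{1,k,l\}}}-\frac1{\sigma_{ii|\{k,l\}}}=\frac1{1-\rho_{1i}^2}-1 .
\]
At $\rho_{1i}=0$, this forces $\sigma_{1i|\{k,l\}}=0$.
That is, $(\rho_{1k},\rho_{1l})\mathbf R_{\{k,l\}}^{-1}(\rho_{ik},\rho_{il})^\top$ vanishes identically in $\rho_{ik}$ and $\rho_{il}$, which is impossible.
This proves the claim.

\emph{Step 4: matching the poles.}
By L\"uroth's theorem, $\K(g_\emptyset,g_{\{i\}})=\K(\psi)$ for a rational function $\psi$, and we may take $\psi(\infty)=0$.
Every zero of $\psi$ is then a zero of both $g_\emptyset$ and $g_{\{i\}}$, of at least the same multiplicity.
By Step 3, $\psi$ has degree one.
The same argument applies to $\theta'$, so \eqref{eq:g} gives $\K(\rho)=\K(\rho')$.

Hence $\rho'=\mu(\rho)$ for a M\"obius map $\mu$ over $\K$.
Since $\rho$ is transcendental, \eqref{eq:g} yields $g_S=g_S'\circ\mu$ for every $S\subseteq[d]\setminus\{1,k,l\}$.
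By Step 3, $\mu$ fixes $\infty$, so it is affine.
It maps four real poles to four real poles, so it is real and maps outer poles to outer poles.
Therefore $F_S=F'_S\circ\mu$.
The outer poles for $S=\emptyset$ are $\pm1$, whence $\mu(x)=\pm x$.

Evaluating $F_\emptyset$ at $0$ and $F_S$ at $\rho$, we obtain
\begin{align*}
v(\{k\})+v(\{l\})&=v'(\{k\})+v'(\{l\}),\\
v(S+k+l)-v(S)&=v'(S+k+l)-v'(S),
\end{align*}
for all distinct $k,l\neq1$ and $S\subseteq[d]\setminus\{1,k,l\}$.
The first identity, applied to the three pairs in a triple, gives $v(\{k\})=v'(\{k\})$.
By induction, the second gives $v=v'$ on all sets not containing $1$.
The common increments $m_1$ determine the remaining values.
\end{proof}

We need a quantitative version that holds against every competing game, however large or nearly collinear.
Let $\G_d^1=\{v\in\G_d:\|v\|=1\}$, and write $\bar v=v/\|v\|$ for $v\neq0$.

\begin{lem}\label{lem:stable}
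For $d\ge6$, there is a polynomial $P$ in the values $v(S)$, not identically zero on $\G_d^1$, such that
\begin{equation}\label{eq:stable}
|P(v)|\min\{1,\|v-w\|\}\le\|m_j^v-m_j^w\|
\end{equation}
for all $v\in\G^1_d$, $w\in\G_d$ and $j\in[d]$.
\end{lem}

\begin{proof}
Fix $j$ and a generic $\theta$.
Let $M$ be the map that sends a parameter to the increments of $j$, and let $H$ be the Zariski closure of its image.
This variety is irreducible and defined over $\Q$.
Its dimension is $d(d+1)/2$, by Step 1 above.
Genericity implies that the derivative of $M$ is injective at $\theta$ and that $M(\theta)$ is a nonsingular point of $H$.
By the inverse function theorem, $M$ has a smooth right inverse $\iota$ on an open neighborhood $W$ of $M(\theta)$ in the real locus of $H$.

Lemma \ref{lem:ident} gives $v_{\theta'}=v_{\iota(M(\theta'))}$ for generic $\theta'$ in the open set $M^{-1}(W)$.
By continuity, this holds throughout $M^{-1}(W)$.
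Consequently, for $v=v_\theta$, there are $\delta,C>0$ such that every $w\in\G_d$ satisfies
\begin{equation}\label{eq:local}
\|m_j^v-m_j^w\|\le\delta\quad\Longrightarrow\quad\|v-w\|\le C\|m_j^v-m_j^w\|.
\end{equation}

For $v\in\G_d^1$, let $\kappa(v)$ be the largest number in $[0,1]$ that can replace $|P(v)|$ in \eqref{eq:stable} for all $w$ and $j$.
By \eqref{eq:local} and scaling, $\kappa$ is positive on a dense subset of $\G_d^1$.
By the Tarski--Seidenberg theorem \cite{BCR}, the zero set and the graph of $\kappa$ are described by sign conditions on finitely many polynomials $p(v)$ and $q(v,t)$, respectively.
Disregard those that vanish identically on $\G_d^1\times\R$.

If $\kappa(v)=0$, then some remaining $p$ vanishes at $v$, since otherwise $\kappa$ would vanish near $v$.
If $\kappa(v)>0$, then some remaining $q$ vanishes at $(v,\kappa(v))$, since otherwise the graph would contain a vertical segment.
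Let $q_*(v)$ be the lowest coefficient of $q$, as a polynomial in $t$, that is not identically zero on $\G_d^1$.
Dividing $q(v,\kappa(v))=0$ by the corresponding power of $\kappa(v)$ gives $|q_*(v)|\le C'\kappa(v)$.
Here $C'$ does not depend on $v$, because $\G_d^1$ is bounded.

Take $P$ to be a small multiple of the product of all the remaining $p$ and all the $q_*$.
Then $|P|\le\kappa$.
Each factor, evaluated at $\bar v_\theta$, is a nonzero rational function of $\theta$, and hence so is $P$.
\end{proof}

% ---------------------------------------------------------
\subsection{The coefficient of determination}
% ---------------------------------------------------------
Our positive results use nearly collinear designs.
Let $\Gc_d$ be the closure of $\G_d$.
We first show that the axioms pass to this closure, without any assumption of continuity.

\begin{lem}\label{lem:cont}
Every admissible rule has a continuous extension to $\Gc_d$, and the extension satisfies the three axioms.
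\end{lem}

\begin{proof}
Efficiency and symmetry give $\phi(0)=0$, so $0\le\phi_j(v)\le\|v\|$.
For $t>1$, monotonicity and efficiency give
\begin{equation}\label{eq:scale}
0\le\phi_j(tv)-\phi_j(v)\le(t-1)\|v\|.
\end{equation}

Let $v,w\in\Gc_d$ satisfy $m_j^v\le m_j^w$.
Take any sequence $v_k\to v$ in $\G_d$.
Take also $w_n\to w$ in $\G_d$ with all increments positive.
This is possible because, for a fixed design, each increment vanishes only on a hyperplane of responses.
For $t>1$ and large $n$, every entry of $t\,m_j^{w_n}$ strictly exceeds the corresponding entry of $m_j^v$.
Hence $\limsup_k\phi_j(v_k)\le\phi_j(tw_n)$, and \eqref{eq:scale} yields
\begin{equation}\label{eq:lim}
\limsup_k\phi_j(v_k)\le\liminf_n\phi_j(w_n).
\end{equation}

When $v=w$, this holds for every $j$.
The left sides then sum to at least $\|v\|$ and the right sides to at most $\|v\|$, so equality holds for each $j$.
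As the sequence $v_k$ was arbitrary, $\phi$ has a limit at every point of $\Gc_d$.
The resulting continuous extension is efficient and symmetric, and it is monotone by \eqref{eq:lim}.
\end{proof}

\begin{lem}\label{lem:flag}
The following games belong to $\Gc_d$.
\begin{enumerate}[label={(\roman*)}]
\item Partition $[d]$ into blocks $A_b$, and take linearly independent vectors $z_{b,i}$, $1\le i\le|A_b|$.
Let $v(S)$ be the squared length of the projection of a vector $y$ onto the span of the $z_{b,i}$ with $i\le|S\cap A_b|$.
\item Partition $[d]$ into $A$ and $B$, and let $v(S)=h(|S\cap A|,|S\cap B|)$, where $h(0,0)=0$ and $h$ is nondecreasing in each argument.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For $k\in A_b$, set $x_k=\gamma_b(\varepsilon k)$, where $\gamma_b(t)=\sum_it^{i-1}z_{b,i}$.
These covariates are linearly independent.
Any $s$ of them from block $b$ have the same span as their divided differences of orders $0,\dots,s-1$.
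As $\varepsilon\to0$, these differences tend to $z_{b,1},\dots,z_{b,s}$.
The limits are jointly linearly independent, so the projections converge.

(ii) Put $p=|A|$ and $q=|B|$.
By approximation, we may assume that $h$ takes distinct values.
We construct subspaces $L_{i,k}\subseteq\R^d$ of dimension $i+k$, increasing in both indices, onto which $y$ has squared projection length $h(i,k)$.
Along the path from $(0,0)$ through $(p,0)$ to $(p,q)$, use the standard chain of coordinate subspaces.
Take the coordinates of $y$ to be the square roots of the successive increments of $h$ on this path.

Fill in the rest one square at a time.
Given $L_{i,k}\subset L_{i+1,k}\subset L_{i+1,k+1}$, rotate the middle subspace between the outer two.
The squared projection length takes every value between $h(i,k)$ and $h(i+1,k+1)$, so we can choose $L_{i,k+1}$ with value $h(i,k+1)$.
It differs from $L_{i+1,k}$, and therefore $L_{i+1,k+1}=L_{i+1,k}+L_{i,k+1}$.
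By induction, $L_{i,k}=L_{i,0}+L_{0,k}$, and the sum is direct by dimension.
Apply (i) to bases adapted to these two chains.
\end{proof}

% ---------------------------------------------------------
\subsection{The Shapley values}
% ---------------------------------------------------------
We can now construct admissible rules other than $V$.

\begin{thm}\label{thm:fail}
Let $d\ge6$.
For every $\theta\in\Theta_d$ outside the zero set of a nonzero polynomial, there is an $\varepsilon>0$ with the following property.
Whenever $u\in\R^d$ satisfies $\sum_ju_j=0$ and $\|u\|\le\varepsilon$, some homogeneous admissible rule $\phi$ has
\[
\phi(v_\theta)=V(v_\theta)+u .
\]
The rule can be chosen to have either one of the following further properties.
\begin{enumerate}[label={(\roman*)}]
\item Its shares are rational functions of the parameter, analytic wherever $\bm a\ne0$.
\item It belongs to a family of homogeneous admissible rules, one for each number of covariates, under which deleting a null covariate leaves the other shares unchanged.
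\end{enumerate}
\end{thm}

\begin{proof}
Write $v_*=v_\theta$.
For $j\ne k$ and any set $S$, define the second difference
\[
D_{jk}v(S)=m_j^v(S'+k)-m_j^v(S'),\qquad S'=S\setminus\{j,k\}.
\]
We assume that the values $v_*(\{j\})$ are distinct, that all second differences of $v_*$ are nonzero, and that $P(\bar v_*)\ne0$.
Each condition excludes only the zeros of a nonzero rational function of $\theta$.

\emph{Construction for (i).}
The games $\pi\bar v_*$ are distinct.
We may therefore choose a polynomial $h$ such that the function
\[
g(v)=\|v\|\,P(\bar v)^2h(\bar v),\qquad g(0)=0,
\]
has $g(v_*)=1$ and $g(\pi v_*)=0$ for every $\pi$ other than the identity.
We claim that there is a constant $L$ with
\begin{equation}\label{eq:lip}
|g(v)-g(w)|\le L\|m_j^v-m_j^w\|\qquad(v,w\in\G_d,\ j\in[d]).
\end{equation}

Put $\gamma(v)=\|v\|P(\bar v)$ and $\gamma(0)=0$.
Then $|g|\le C|\gamma|$, where $C$ denotes a constant that may change from line to line.
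The claim is trivial if $\gamma(v)=\gamma(w)=0$.
Otherwise, by exchanging and rescaling the games, assume that $|\gamma(w)|\le|\gamma(v)|$ and $\|v\|=1$.
Then $|g(v)-g(w)|\le C|P(v)|$.
If also $\|v-w\|\le1/2$, write $g(v)=\gamma(v)^2h(\bar v)/\|v\|$.
Both $\gamma$ and $h(\bar v)/\|v\|$ are bounded and Lipschitz on the games of norm between $1/2$ and $3/2$.
It follows that $|g(v)-g(w)|\le C|P(v)|\,\|v-w\|$.
The two bounds and \eqref{eq:stable} prove \eqref{eq:lip}.

Define
\[
\phi_j(v)=V_j(v)+\sum_\pi u_{\pi(j)}\,g(\pi v).
\]
This rule is homogeneous and symmetric, and it is efficient because $\sum_ju_j=0$.
It satisfies $\phi(v_*)=V(v_*)+u$, and it has property (i) because $\|v\|=v([d])$.
If $m_j^v\ge m_j^w$, then \eqref{eq:lip} gives
\[
\phi_j(v)-\phi_j(w)\ge\Big(\min_S\omega(S)-d!\,L\|u\|\Big)\|m_j^v-m_j^w\| .
\]
Thus $\phi$ is monotone when $\|u\|$ is small.

\emph{Construction for (ii).}
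Choose $\eta\in(0,1/6)$ so small that the ball $\{v\in\G_d:\|v-v_*\|\le\eta\}$ has three properties.
On it, $\|v\|$ and $|P(\bar v)|$ are bounded away from zero.
On it, every second difference exceeds $4\eta$ in absolute value.
Finally, it contains no multiple of $\pi v_*$ unless $\pi$ is the identity.

Let $b(v)=(1-\|v-v_*\|/\eta)_+$.
We have $|b(v)-b(w)|\le\min\{1,\|v-w\|/\eta\}$, and the difference vanishes unless one of the two games lies in the ball.
By \eqref{eq:stable}, $b$ therefore satisfies \eqref{eq:lip}, with a new constant $L$.

Now let $v$ be a regression game on any finite set $N$ of covariates.
Draw $t$ uniformly from $[1/3,2/3]$, and form a random set $\mathsf S\subseteq N$ by including each element independently with probability $t$.
For an injection $T:[d]\to N$, whose image we also denote by $T$, put
\[
v_T(A)=v\big((\mathsf S\setminus T)\cup T(A)\big)-v(\mathsf S\setminus T),\qquad A\subseteq[d].
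\]
This is the regression game of the residuals on $\mathsf S\setminus T$, so it lies in $\G_d$.
Define
\begin{align*}
G_T(v)&=\sup_{s>0}\ s\,\big(\mathbb E\,b(v_T/s)-1+\eta\big)_+,\\
\phi_j(v)&=V_j(v)+\frac{1}{G_{\mathrm{id}}(v_*)}\sum_{T\ni j}u_{T^{-1}(j)}\,G_T(v).
\end{align*}
The supremum is finite since $b$ vanishes near $0$, and $G_{\mathrm{id}}(v_*)\ge\eta$.
The rule is homogeneous, symmetric and efficient, and $\phi(v_*)=V(v_*)+u$.
If $k$ is null, then $G_T=0$ for $T\ni k$, while the other $G_T$ and the other Shapley values are unchanged by deleting $k$.

It remains to prove monotonicity, with a bound on $\|u\|$ that does not depend on $N$.
The Shapley weights on $N$ are $\omega(S)=\int_0^1t^{|S|}(1-t)^{|N|-1-|S|}\,dt$.
Hence, for $j\in T$ and $j\notin S$, we have $\Pr(\mathsf S\setminus T=S\setminus T)\le3^d\omega(S)$.
If $m_j^v\ge m_j^w$, it follows that
\begin{equation}\label{eq:GT}
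|G_T(v)-G_T(w)|\le3^dL\,\big(V_j(v)-V_j(w)\big)\qquad(T\ni j).
\end{equation}

We next show that at most $d!$ injections $T\ni j$ have $G_T(v)>0$.
For such a $T$, there is an $s>0$ for which $\|v_T-sv_*\|<\eta s$ with probability greater than $1-\eta$.
On this event, $|D_{jk}v(\mathsf S)|>4\eta s$ for every $k\in T\setminus\{j\}$.
For $k\notin T$, switching the membership of $k$ in $\mathsf S$ changes probabilities by a factor of at most $2$.
The event thus holds both before and after the switch with probability greater than $1-3\eta$, and then $|D_{jk}v(\mathsf S)|\le4\eta s$.
Consequently,
\[
T\setminus\{j\}=\big\{k\ne j:\Pr\big(|D_{jk}v(\mathsf S)|>4\eta s\big)>1/2\big\}.
\]
The sets on the right are nested as $s$ varies, so at most one of them has $d-1$ elements.
This determines the image of $T$ and proves the bound.

At most $2\,d!$ injections therefore contribute to $\phi_j(v)-\phi_j(w)$.
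By \eqref{eq:GT}, the rule is monotone for every $N$ once $2\,d!\,3^dL\|u\|\le\eta$.
\end{proof}

\begin{rem}\label{rem:ae}
Take $u$ with no zero entry.
Since a nonzero rational function vanishes only on a null set, the single rule in (i) then differs from $V$ in every coordinate at almost every correlation matrix.
Restricted to $R^2$ tables, it satisfies efficiency, monotonicity and equal treatment.
It thus refutes the uniqueness statement in \cite{FSN} for every $d\ge6$.
\end{rem}

We turn to what the axioms do determine.
Call a nonnegative function $m$ on the subsets of $[d]\setminus\{j\}$ \emph{two-type} if $m(S)=\mu(|S\cap A|,|S\cap B|)$ for some function $\mu$ and some partition of $[d]\setminus\{j\}$ into $A$ and $B$.
Either part may be empty.

\begin{thm}\label{thm:forced}
Let $\phi$ be an admissible rule on $\G_d$, extended as in Lemma \ref{lem:cont}.
\begin{enumerate}[label={(\roman*)}]
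\item If $v\in\Gc_d$ and $m_j^v$ is two-type, then $\phi_j(v)=V_j(v)$.
\item For every $v\in\Gc_d$ and $j\in[d]$,
\[
\max_S\ \omega(S)\,m_j^v(S)\ \le\ \phi_j(v)\ \le\ \max_S\ m_j^v(S).
\]
In particular, $\phi_j(v)=0$ if and only if $V_j(v)=0$.
\item If $d\le3$, then $\phi=V$.
\item If $d=4$ and $\theta\mapsto\phi(v_\theta)$ is real analytic on $\{\bm a\ne0\}$, then $\phi=V$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) We use the induction of Pint\'er \cite{Pinter15}, for which Lemma \ref{lem:flag} supplies the required games.
Given a two-type function $m$, put
\[
w(S)=K|S\cap B|+\sum_{0\le i<|S\cap(A+j)|}\mu(i,|S\cap B|),\qquad K=d\|m\|.
\]
Then $w\in\Gc_d$ by Lemma \ref{lem:flag}(ii), and $m_j^w=m$.

We induct on $|B|$.
For $l\in B$, the function $m_l^w$ is two-type with parts $A+j$ and $B\setminus\{l\}$, so $\phi_l(w)=V_l(w)$.
This step is vacuous if $B$ is empty.
Under both $\phi$ and $V$, the members of $A+j$ share the remainder equally.
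Hence $\phi_j(w)=V_j(w)$.
Monotonicity transfers this equality to every $v$ with $m_j^v=m$.

(ii) For any $S_0$, the function $m_j^v$ lies between $m_j^v(S_0)\mathbf 1\{S=S_0\}$ and the constant $\|m_j^v\|$.
Both are two-type, the first with $A=S_0$.
By the construction in (i), both are increments of games in $\Gc_d$.
Apply monotonicity and (i).

(iii) When $d\le3$, every increment function is two-type.

(iv) To a positive function $m$ on the subsets of $\{2,3,4\}$, associate the points
\[
q_S=\big(\sqrt{m(S)},\sqrt{m(S+2)}\big)\in\R^2,\qquad S\subseteq\{3,4\}.
\]
Write $q_3,q_4,q_{34}$ for the points with $S\neq\emptyset$.
Consider the condition that $q_3-q_\emptyset$ and $q_4-q_\emptyset$ are linearly independent and that, in some inner product on $\R^2$,
\begin{equation}\label{eq:circle}
q_k-q_\emptyset\perp q_{34}-q_k\qquad(k=3,4).
\end{equation}
It holds for four distinct points on a circle with diameter $q_\emptyset q_{34}$.
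If they do not form a rectangle, then \eqref{eq:circle} imposes two independent linear constraints on the inner product, so a positive definite solution persists under perturbation.
The condition therefore holds on a nonempty open set $\mathcal O$ of positive functions $m$.

Fix $m\in\mathcal O$.
Let $E$ be $\R^2$ with such an inner product, and adjoin orthonormal vectors $e_1,e_2\perp E$.
Let $\zeta_i\in E$ represent the $i$th coordinate functional, and set
\[
x_k=q_k-q_\emptyset,\qquad z_i=e_i+\varepsilon\zeta_i,\qquad
y=\varepsilon^{-1}(q_\emptyset-q_{34})+\sum_{i=1}^2(q_{34})_i\,e_i .
\]
By \eqref{eq:circle}, the residual of $q_\emptyset-q_{34}$ on $S\subseteq\{3,4\}$ is $q_S-q_{34}$.
The residuals of $z_1$ and $z_2$ on $S$ therefore have inner products $(q_S)_1$ and $(q_S)_2$ with $y$.
Their Gram matrix tends to the identity as $\varepsilon\to0$.
Lemma \ref{lem:flag}(i), with blocks $\{1,2\}$, $\{3\}$ and $\{4\}$, thus gives games $w_\varepsilon\in\Gc_4$ with $m_1^{w_\varepsilon}\to m$.

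Each $w_\varepsilon$ is symmetric in $1$ and $2$, so the increments of $3$ and of $4$ are two-type.
By (i), efficiency and symmetry, $\phi(w_\varepsilon)=V(w_\varepsilon)$.
If $m_1^v=m$, then for $t>1$ and small $\varepsilon$,
\[
\phi_1(v/t)\le\phi_1(w_\varepsilon)=V_1(w_\varepsilon)\le\phi_1(tv).
\]
Letting $\varepsilon\to0$ and then $t\to1$ gives $\phi_1(v)=V_1(v)$.

The set of $\theta$ with $m_1^{v_\theta}\in\mathcal O$ is open.
It is nonempty, because each $w_\varepsilon$ is a limit of regression games.
Since $\{\bm a\ne0\}$ is connected, analyticity gives $\phi_1=V_1$ throughout, and symmetry completes the proof.
\end{proof}

% ---------------------------------------------------------
\section{Computational cost}\label{sec:cost}
% ---------------------------------------------------------
Since other admissible rules exist, one might hope that some of them are cheap to compute.
Theorem \ref{thm:forced}(ii) rules this out in the worst case.
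Recall the exponential time hypothesis (ETH).
By the sparsification lemma \cite{IPZ}, it implies that 3-SAT with $n$ variables and $n'$ clauses cannot be decided in time $2^{o(n+n')}$.

\begin{thm}\label{thm:hard}
Fix an admissible rule $\phi$ for each $d$, and an integer $c\ge1$.
Given a positive definite rational covariance matrix of $(Y,X_1,\dots,X_d)$ with $\operatorname{var}(Y)=1$, consider the tasks of approximating $\phi_1(v)$ to within a factor $2^{d^c}$, and to within an additive error $8^{-d}$.
Neither task can be performed in polynomial time unless $\mathrm P=\mathrm{NP}$.
Under ETH, neither can be performed in time $2^{o(d)}$ times a polynomial in the input length.
\end{thm}

\begin{proof}
We reduce from subset sum, using the moment curve in the manner of Khachiyan \cite{Khachiyan}.
The input consists of distinct positive integers $t_2,\dots,t_d$ and a target $b>0$.
The standard reduction from 3-SAT \cite[Sec.~34.5.5]{CLRS} produces such instances with $d=O(n+n')$.
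By trying each $p\in[d-1]$, it suffices to decide whether some $p$ of the integers sum to $b$.

Put $\delta=8^{-d}4^{-d^c}$ and $K=1+2/\delta$.
Take orthonormal vectors $y$, $x_1$, $f_0,\dots,f_{p-2}$ and $e_2,\dots,e_d$, and define
\[
x_k=\sum_{i=0}^{p-2}t_k^if_i+\varepsilon\,t_k^{p-1}\Big(x_1+\big(1+K(t_k-b)\big)y\Big)+\varepsilon^2e_k,\qquad k\ge2 .
\]
For rational $\varepsilon>0$, the Gram matrix of $y,x_1,\dots,x_d$ is rational and positive definite.
We compute the limit of $m_1(S)$ as $\varepsilon\to0$.

If $|S|<p$, the covariates in $S+1$ tend to linearly independent vectors orthogonal to $y$.
Hence $m_1(S)\to0$.

If $|S|=p$, take the divided difference of the $x_k$ over the nodes $t_k$, $k\in S$.
This operation sends $t^i$ to $0$ for $i\le p-2$, sends $t^{p-1}$ to $1$, and sends $t^p$ to $\sum_{k\in S}t_k$.
After division by $\varepsilon$, the resulting vector tends to
\[
x_1+q_Sy,\qquad q_S=1+K\Big(\sum_{k\in S}t_k-b\Big)\ne0 .
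\]
Any $p-1$ of the $x_k$ tend to a basis of the span of the $f_i$.
Thus $v(S)\to q_S^2/(1+q_S^2)$ and $v(S+1)\to1$, so $m_1(S)\to1/(1+q_S^2)$.
This limit is $1/2$ if $S$ solves the instance, and is at most $\delta/2$ otherwise.

If $|S|>p$, then $S$ has two subsets of size $p$ with different sums.
The preceding calculation shows that $y$ is a limit of vectors in the span of $S$.
Hence $v(S)\to1$ and $m_1(S)\to0$.

Each $m_1(S)$ is a ratio of products of Gram minors.
These products are integer polynomials in $\varepsilon$.
The absolute values of the coefficients of each sum to at most a computable number $M$, independent of $S$, with $\log M$ polynomial in the input length.
After cancelling a power of $\varepsilon$, the denominator has a nonzero integer constant term.
For $\varepsilon\le1/(2M)$, the ratio is therefore within $4M^2\varepsilon$ of its limit.
We take $\varepsilon=\delta/(8M^2)$, which has polynomial bit length.

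Since $\omega(S)\ge1/(d\,2^{d-1})\ge4^{1-d}$, Theorem \ref{thm:forced}(ii) gives $\phi_1(v)\ge4^{-d}$ if the instance has a solution.
It gives $\phi_1(v)\le\delta$ if there is none.
Either approximation distinguishes these cases.
\end{proof}

\begin{rem}
The theorem concerns relative error and exponentially small additive error.
The Shapley shares of $R^2$ can still be estimated to any fixed additive error by sampling permutations.
\end{rem}

% ---------------------------------------------------------
\section{Application: confidence intervals and rankings}\label{sec:app}
% ---------------------------------------------------------
The intervals of \cite{FSN} are obtained by applying the delta method to the sample correlations.
When $R^2>0$, the same method applies to the rules in Theorem \ref{thm:fail}(i), since they are analytic.
By Remark \ref{rem:ae}, one such rule has a different target from $V$ for almost every population with $d\ge6$.
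For these populations, intervals of width $O_p(n^{-1/2})$ around the two estimates are disjoint with probability tending to one as the sample size $n$ grows.
The simulations in \cite{FSN} use $d=3$, where the admissible rule is unique, while the real estate application there uses $d=6$, where it is not.

The choice of rule can also change which covariate is declared the most important.

\begin{cor}
For every $d\ge7$, there are a homogeneous admissible rule $\phi$ and a nonempty open set of correlation matrices on which $V$ ranks covariate $7$ strictly first, while $\phi$ ranks it strictly below covariate $1$.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:fail}(ii) to a game $v_*$ on six covariates, labelled so that $V_1(v_*)$ is largest, and take $u_1>0$.
Add covariate $7$, uncorrelated with the other covariates, with
\[
V_1(v_*)<a_7^2<V_1(v_*)+u_1,
\]
and let any further covariates be null.
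The increments of covariate $7$ are constant, so both rules give it $a_7^2$, by Theorem \ref{thm:forced}(i).
The increments of the first six covariates are the same as if covariate $7$ were null, so their shares are unchanged.
This gives the two rankings.
Rescale so that $\|v\|<1$.
By Lemma \ref{lem:cont}, the strict inequalities persist on a neighborhood.
\end{proof}

In contrast, Theorem \ref{thm:forced}(ii) shows that the null hypothesis of zero importance is the same for every admissible rule.

% ---------------------------------------------------------
\section{Discussion}\label{sec:disc}
% ---------------------------------------------------------
With six or more covariates, efficiency, monotonicity and symmetry do not single out the Shapley decomposition of $R^2$.
They do force its zeros and its worst-case computational difficulty, for rules that scale with $R^2$.

Uniqueness can be recovered by assuming that the shares are linear in the table $(R_S^2)$.
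Indeed, the games $\mathbf 1\{S\supseteq A\}$, for nonempty $A$, lie in $\Gc_d$, have two-type increments, and span all games.
Theorem \ref{thm:forced}(i) then identifies any linear admissible rule with $V$.
The attraction of Young's theorem is that it dispenses with linearity, and this is what fails in linear regression.

Several questions remain open.
We have not decided uniqueness for $d=5$, or for $d=4$ without analyticity.
Theorems \ref{thm:forced} and \ref{thm:hard} use symmetry under relabelling, and we do not know whether equal treatment suffices for them.
Finally, the radius $\varepsilon$ in Theorem \ref{thm:fail} is not explicit and may be small.
Part (ii) of that theorem shows that the largest possible departure from $V$, as a fraction of $R^2$, does not tend to zero as $d$ grows, but we do not know how large it can be.

\end{document}
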